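# Data-Aware Sampling Recovers a Rank-r Covariance Matrix at the Uncompressed Rate from r/3 Entries per Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-aware sampler inspects a vector before choosing which $m$ of its $d$ entries to transmit. For $n$ Gaussian vectors whose covariance matrix has fixed rank $r$, the known data-aware and data-oblivious guarantees are both of order $\sqrt{d/n}$, whereas the complete data give $1/\sqrt n$. We determine how much of this gap data-awareness can close. For well-conditioned incoherent covariance matrices, fixed $2\le m<r$, and $n\gtrsim d\log d$, the minimax relative spectral error over all samplers and estimators has exact order
$$
\frac1{\sqrt n}\max\Big\{1,\;d^{\frac12-\frac m{r-m}}\Big\}.
$$
Compression therefore costs only a constant factor if and only if $m\ge r/3$. The optimal sampler lets a hash of the vector select the entries, and its decoder runs in polynomial time. The lower bound rests on a new dimension-free inequality for the Fisher information of a singular Gaussian model.

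## 1. Introduction

Low-rank covariance matrices underlie principal component analysis, factor analysis, and subspace methods in signal processing. When data arise at remote sites, sending complete vectors to a fusion center may be too expensive. One remedy is to send only $m\ll d$ entries of each vector, with their indices.

Chen, Lyu and King (2017) proposed to make this choice *data-aware*, by drawing entries from a mixture of $\ell_1$ and $\ell_2$ weights. This helps when the entries have uneven magnitudes. For Gaussian data of rank $r$, however, their Corollary 2 gives the relative error
$$
\widetilde O\Big(\frac{rd}{nm}+\frac rm\sqrt{\frac dn}+\sqrt{\frac{rd}{nm}}\Big),\tag{1}
$$
which has the same dependence on $d$ and $n$ as data-oblivious projection. Typical vectors in this model have no dominant entries, so looking at them seems useless.

We ask whether it really is. *If the sampling probabilities may be any function of the vector, how many entries are needed to match the accuracy of the complete data?*

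A counting argument suggests the answer. Suppose the center knows the subspace approximately. Then $m$ entries confine the direction of a vector to the neighborhood of a sphere of dimension $k=r-m$, which has about $\delta^{-k}$ cells of size $\delta$. The index set takes about $d^m$ values, so it can identify the correct cell when $\delta\approx d^{-m/k}$. Averaging should then give subspace error $\delta\sqrt{d/n}$. This is at most $1/\sqrt n$ exactly when $m\ge r/3$. We prove that this count is right.

- First, we construct a one-pass sampler, with no feedback from the center, whose subspace error is $O(d^{-m/(r-m)}\sqrt{d/n})$. It improves on (1) by a power of $d$ for every fixed $2\le m<r$.
- Second, we prove a lower bound for arbitrary data-aware samplers, including those that choose among general linear sketches.
- Third, we deduce the minimax covariance rate with no logarithmic gap. For example, two entries per vector give error $\Theta(1/\sqrt n)$ at rank 6 and $\Theta(d^{1/4}/\sqrt n)$ at rank 10. In both cases every data-oblivious sketch has error $\Omega(\sqrt{d/n})$.

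Section 2 discusses earlier work, Section 3 gives the method and results, and Section 4 concludes. The proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2. Related Work

Azizyan et al. (2015) analyze independent random projections and prove lower bounds for them. Anaraki and Becker (2017) sample uniformly after preconditioning. Cao et al. (2023) and Zhang et al. (2026) complete a low-rank second-moment matrix from very few uniformly sampled entries per vector. Yang and Wu (2026) find sharp fixed-rank subspace rates for Gaussian sketches, including $\sqrt{d/n}$ in the noiseless limit when $m\le r-2$. In all these works the measurements are independent of the data. The data-aware method of Chen et al. (2017) and its extension (Chen et al., 2020) both give (1).

Another line of work limits the number of transmitted bits. Barnes et al. (2020) bound the Fisher information of a quantized sample through the tails of the original score, and then apply the van Trees inequality (Gill and Levit, 1995). We follow the same outline. Their information bounds do not apply here, because Gaussian laws on different subspaces are mutually singular and have no score.

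Our sampler combines several known devices: binning with decoder side information (Wyner and Ziv, 1976), random-grid hashing (Datar et al., 2004), and periodic one-bit quantization (Boufounos, 2012). Lemma 2 adds a gradient term, as in Tweedie's formula, to a kernel identity of Schellekens and Jacques (2022).

Our lower bound uses a Gaussian analogue of the classical fact that the $k$-plane transform gains $k/2$ derivatives (see Strichartz, 1981). It also uses the Maurey–Pisier Gaussian rotation and an integration by parts in the style of Lions and Villani (1995).

## 3. Our Approach

### 3.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_j$ for the $j$-th singular value. A subscript $S\subseteq[d]$ selects entries or rows. For orthonormal $U,V\in\mathbb R^{d\times r}$, let $P_V=VV^T$, $P_V^\perp=I-P_V$, and
$$\operatorname{dist}(V,U)=\|P_V-P_U\|=\|P_U^\perp V\|=\|P_V^\perp U\|.$$

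Fix integers $2\le m<r$ and put $k=r-m$. Fix also $\kappa\ge2$ and $0<\gamma\le(20r)^{-2}$. Positive constants $c,C$ and asymptotic notation depend only on $(r,m,\kappa,\gamma)$.

Let $\mathcal C$ be the class of $d\times d$ covariance matrices $\Sigma$ of rank $r$, with orthonormal column basis $U$, such that $\lambda_1(\Sigma)\le\kappa\lambda_r(\Sigma)$ and
$$
\|U_H\|\le 1/2\quad\text{whenever }|H|\le\gamma d.\tag{2}
$$
The usual incoherence condition $\max_j\|U_j\|^2\le\mu r/d$ implies (2) for $\gamma\le1/(4\mu r)$.

The data $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\in\mathcal C$. The sites and the center share a random seed independent of the data. A *data-aware sampler* chooses a tuple in $[d]^m$ for $x_i$, with probabilities that depend arbitrarily on $i$, $x_i$ and the seed. It sends the tuple and the corresponding entries. Given the data and the seed, different choices are independent. An estimator is any function of the messages and the seed.

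### 3.2. Method and Algorithm

Number the $m$-subsets of $[d]$ from $0$ to $K_0-1$, where $K_0=\binom dm$. Let $J=\lfloor\log_2(K_0^{1/k}/C_1)\rfloor$ for a large constant $C_1$. Split the vectors in advance into batches $0,\dots,J+1$. The first $J$ batches have size $\lfloor n/(3J)\rfloor$, batch $J$ has size $\lfloor n/3\rfloor$, and batch $J+1$ takes the rest.

For each vector, the seed supplies fresh independent copies of:

- standard Gaussian $G\in\mathbb R^{r\times d}$ and $w_1,w_2\in\mathbb R^d$;
- uniform $\zeta\in[0,1]^r$, $\xi_1,\xi_2\in[0,2\pi]$, and $\eta\in\{0,\dots,K_0-1\}$;
- a uniformly random function $h:\mathbb Z^r\to\{1,\dots,\lfloor K_0/4\rfloor\}$.

In batch $j\le J$, put $\delta=2^{-j}$ and $\operatorname{key}(v)=\lfloor Gv/\delta+\zeta\rfloor\in\mathbb Z^r$.

**Algorithm 1.**

*At a site holding $x$:*

1. Let $\theta=x/\|x\|$ and $\beta_l=\operatorname{sgn}\sin(\langle w_l,\theta\rangle/\delta+\xi_l)$ for $l=1,2$.
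2. Pack $(h(\operatorname{key}\theta),\beta_1,\beta_2)$ into an integer $0\le z<K_0$. In batch $J+1$, skip step 1 and take $z=0$.
3. Let $S$ be subset number $z+\eta \bmod K_0$. Send $(S,x_S)$.

*At the center, start from any orthonormal $V\in\mathbb R^{d\times r}$ and run steps 4–7 for batches $j=0,\dots,J$:*

4. For each message, recover $z$ and form $\mathcal E=\{v\in\operatorname{col}V: v_S\in\operatorname{span}(x_S)\}$.
5. If $\dim\mathcal E\le k+1$, take a $\delta$-net of the unit sphere of $\mathcal E$ with at most $C\delta^{-k}$ points, chosen from $\mathcal E$ and $\delta$ alone. Let $\tilde\theta$ be its first point with $h(\operatorname{key}\tilde\theta)=h(\operatorname{key}\theta)$. If the dimension is larger or no point matches, let $\tilde\theta=0$.
6. With $\phi_l=\langle w_l,\tilde\theta\rangle/\delta+\xi_l$, set $y_l=\beta_l(\tilde\theta\sin\phi_l+\delta w_l\cos\phi_l)$.
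7. Let $\widehat M$ be the batch average of $(y_1y_2^T+y_2y_1^T)/2$. Replace $V$ by the eigenvectors of its $r$ largest eigenvalues.

*Finally:*

8. Let $\widehat\Sigma_0$ be the average over batch $J+1$ of the matrices with entries $x_ax_b\mathbf 1\{a,b\in S\}/\mathbb P(a,b\in S)$.
9. Let $D$ be diagonal with $D_{aa}=\mathbf 1\{\|V_a\|^2\le r/(\gamma d)\}$. Put $W=DV(V^TDV)^{-1}$ if $V^TDV\succeq I/4$, and $W=0$ otherwise. Output $V$ and $\widehat\Sigma=VW^T\widehat\Sigma_0WV^T$.

Because of the pad $\eta$, the set $S$ is uniform and independent of $(x,G,\zeta,h,w_1,w_2,\xi_1,\xi_2)$. A receiver without the seed sees ordinary uniform sampling and can still use the usual distribution-free unbiased estimator.

### 3.3. Primary Provable Results

**Theorem 1.** *Let $d\ge C$ and $n\ge Cd\log d$. For every $\Sigma\in\mathcal C$, Algorithm 1 satisfies*
$$
\mathbb E\operatorname{dist}(V,U)^2\le C\,\frac{d^{1-2m/k}}n,\qquad
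\mathbb E\frac{\|\widehat\Sigma-\Sigma\|^2}{\|\Sigma\|^2}\le C\,\frac{1+d^{1-2m/k}}n .
$$

The lower bound covers a larger class of methods. In a *$K$-label scheme*, the seed determines $K$ matrices $\Phi_{i,T}\in\mathbb R^{d\times m}$ for each $i$. The site picks a label $T$ after seeing $x_i$, possibly at random, and sends $(T,\Phi_{i,T}^Tx_i)$. Data-aware samplers have $K=d^m$, and data-oblivious sketches have $K=1$.

**Theorem 2.** *Let $d\ge C$. Suppose that $k\ge4$, or that $K=1$ and $k\ge2$. For every $K$-label scheme and every estimator $\widehat V$,*
$$
\sup_{\Sigma\in\mathcal C}\mathbb E\operatorname{dist}(\widehat V,U)^2\ge\frac{c\,d}{d+nK^{2/k}} .
$$
*The same bound holds for $\sup_\Sigma\mathbb E\|\widehat\Sigma-\Sigma\|^2/\|\Sigma\|^2$, for every estimator $\widehat\Sigma$.*

Let $R_{\rm cov}$ and $R_{\rm sub}$ be the minimax root-mean-square values of $\|\widehat\Sigma-\Sigma\|/\|\Sigma\|$ and $\operatorname{dist}(\widehat V,U)$ on $\mathcal C$, over all data-aware samplers and estimators.

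**Corollary 1.** *For all $2\le m<r$, $d\ge C$ and $n\ge Cd\log d$,*
$$
R_{\rm cov}\asymp
\begin{cases}
n^{-1/2}, & m\ge r/3,\\[2pt]
d^{\frac{r-3m}{2(r-m)}}\,n^{-1/2}, & m<r/3.
\end{cases}
$$
*If $m\le r-4$, then also $R_{\rm sub}\asymp d^{-m/(r-m)}\sqrt{d/n}$.*

**Remark 1.** These rates are attainable by $m$ independent weighted draws, the format of Chen et al. (2017). Put weight $1/m$ on each element of $S$. The draws reveal all of $S$ with probability $m!/m^m$, independently of everything else, and the other messages can be discarded.

**Remark 2.** Chen et al. also transmit two norms of each vector. Our model excludes additional exact real numbers, since an unrestricted one could encode the whole vector. Theorem 2 covers $b$ additional bits by taking $K=2^bd^m$.

**Remark 3.** After a shared uniformly random rotation, any fixed subspace satisfies (2) with probability $1-o(1)$ (see the prior in Appendix B). Theorem 2 shows that such preconditioning cannot improve the rates.

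### 3.4. Computational Complexity

We count a hash evaluation as one operation. A site uses $O(d)$ time per vector and sends only $m$ indices and $m$ entries. After computing $GV$, the center spends $O(1)$ time on each of $O(d^m)$ net points. Its total time, including the eigendecompositions, is $O(nd^m)$. Compared with weighted sampling, the order of the cost at the sites is unchanged, and the gain in accuracy is paid for at the center.

## 4. Conclusion

Data-awareness can save a factor of up to $\sqrt d$ even when no entry is more important than another. One third of the rank is the exact number of entries at which the uncompressed rate is reached.

The result assumes exact low rank, bounded condition number and shared randomness. Our constants grow at least exponentially in $m$, so growing rank is not covered. Noisy data, and the sharp subspace rate for $r-m\le3$, remain open.

## Appendix A. Proof of Theorem 1

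In Lemmas 1–3, fix a batch with resolution $C_1K_0^{-1/k}\le\delta\le1$ and a deterministic $V$ with $\operatorname{dist}(V,U)\le\delta$. By (2),
$$
\operatorname{dist}(V,U)\le1/4\ \Longrightarrow\ \|V_H\|\le3/4\ \text{ for all }|H|\le\gamma d.\tag{3}
$$

**Lemma 1.** *If $C_1$ is large enough, every fixed nonzero $x\in\operatorname{col}U$ satisfies $\mathbb P(\|\tilde\theta-\theta\|\le C\delta)\ge c$.*

*Proof.* Since $\|\tilde\theta-\theta\|\le2$, we may assume $\delta\le1/4$.

*The sampled rows are well conditioned.* For a unit $v\in\operatorname{col}V$, let $H=\{a:|v_a|\ge1/(2\sqrt d)\}$. Then $\|v_H\|^2\ge3/4$, so $|H|>\gamma d$ by (3).

Reveal the elements of $S$ in random order. At each step choose a unit $v\in\operatorname{col}V$ that vanishes on the earlier elements. With probability at least $\gamma$, the next index lies in the corresponding $H$. Its row of $V$ is then at distance at least $1/(2\sqrt d)$ from the span of the earlier rows. Hence $\det(dV_SV_S^T)\ge4^{-m}$ with probability at least $\gamma^m$.

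Let $e=P_V^\perp\theta$, so $\|e\|\le\delta$. We have $\mathbb E\|V_S\|_F^2=mr/d$ and $\mathbb E\|e_S\|^2\le m\delta^2/d$. Apply Markov's inequality to each with failure probability $\gamma^m/4$. Together with the determinant bound, this shows that with probability at least $\gamma^m/2$,
$$\sigma_m(V_S)\ge c/\sqrt d\quad\text{and}\quad\|e_S\|\le C\delta/\sqrt d .$$
Condition on such an $S$.

*The net contains a good point.* Now $\dim\mathcal E\in\{k,k+1\}$. The vector $v=P_V\theta+VV_S^+e_S$ has $v_S=\theta_S$, so $v\in\mathcal E$. Also $\|v-\theta\|\le C\delta$. Moving to the unit sphere of $\mathcal E$ at most doubles this distance. Thus some net point $\theta^*$ is within $C_2\delta$ of $\theta$.

*The hash selects a good point.* The net is independent of $(G,\zeta,h)$. With $Z\sim\mathcal N(0,1)$,
$$\mathbb P(\operatorname{key}\theta^*=\operatorname{key}\theta)\ge\big[\mathbb E(1-C_2|Z|)_+\big]^r=:c_2 .$$
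The matrix $GV$ is $r\times r$ standard Gaussian, so there is a constant $\epsilon>0$ with $\mathbb P(\sigma_r(GV)<\epsilon)\le c_2/4$. The probability that some net point has a different key from $\theta^*$ but the same hash is at most $C\delta^{-k}/K_0\le CC_1^{-k}\le c_2/4$.

So with probability at least $c_2/2$, the point $\tilde\theta$ is a net point with the same key as $\theta^*$, and $\sigma_r(GV)\ge\epsilon$. In that case $\|\tilde\theta-\theta^*\|\le\sqrt r\,\delta/\epsilon$. ∎

The next identity shows that even a wrong guess creates no bias outside the true subspace.

**Lemma 2.** *Given $(\theta,\tilde\theta)$, the vectors $y_1,y_2$ are independent, each with mean $\frac2\pi e^{-\|\theta-\tilde\theta\|^2/(2\delta^2)}\,\theta$.*

*Proof.* The pair $(\theta,\tilde\theta)$ is a function of $(x,S,G,\zeta,h)$, so it is independent of $(w_1,\xi_1,w_2,\xi_2)$. Put $v=(\theta-\tilde\theta)/\delta$. Averaging over $\xi_l$ gives
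$$\mathbb E_{\xi}[\beta_l\sin\phi_l]=\tfrac2\pi\cos\langle w_l,v\rangle,\qquad
\mathbb E_{\xi}[\beta_l\cos\phi_l]=\tfrac2\pi\sin\langle w_l,v\rangle .$$
Now use $\mathbb E\cos\langle w,v\rangle=e^{-\|v\|^2/2}$, $\mathbb E[w\sin\langle w,v\rangle]=ve^{-\|v\|^2/2}$, and $\tilde\theta+\delta v=\theta$. ∎

**Lemma 3.** *If the batch has size $N$ and $d\le t\le cN$, the updated basis $V'$ satisfies $\operatorname{dist}(V',U)\le C\delta\sqrt{t/N}$ with probability at least $1-e^{-t}$.*

*Proof.* By Lemmas 1 and 2,
$$M:=\mathbb E\widehat M=\tfrac4{\pi^2}\,\mathbb E\big[e^{-\|\theta-\tilde\theta\|^2/\delta^2}\theta\theta^T\big]\succeq c\,\mathbb E\theta\theta^T,\qquad P_U^\perp M=0 .$$
Write $x=\Sigma^{1/2}g$ with $g$ standard Gaussian on $\operatorname{col}U$. Since $\|x\|^2\le\|\Sigma\|\|g\|^2$, we get $\mathbb E\theta\theta^T\succeq\Sigma/(r\|\Sigma\|)$. Hence $\lambda_r(M)\ge c$.

For a unit vector $u$, we have $|\langle u,y_l\rangle|\le1+|\langle u,w_l\rangle|$. If $u\perp\operatorname{col}U$, then $|\langle u,\tilde\theta\rangle|\le\delta$, and the bound improves to $\delta(1+|\langle u,w_l\rangle|)$. So for unit $u,v$, the summands of $u^T\widehat Mv$ have subexponential norm at most $C$, and at most $C\delta$ when $u\perp\operatorname{col}U$.

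Apply Bernstein's inequality and a union bound over two $1/4$-nets, each of size at most $9^d$. With probability at least $1-e^{-t}$,
$$\|\widehat M-M\|\le C\sqrt{t/N},\qquad\|P_U^\perp\widehat M\|\le C\delta\sqrt{t/N}.$$
For small $t/N$, the first bound gives $\lambda_r(\widehat M)\ge c$. Write $\widehat MV'=V'\Lambda$. Then $P_U^\perp V'=P_U^\perp\widehat MV'\Lambda^{-1}$, and the second bound finishes the proof. ∎

*Proof of Theorem 1.* Initially $\operatorname{dist}(V,U)\le1$. In each batch $j<J$, condition on the earlier batches and apply Lemma 3 with $t=c'N$. For small $c'$ this gives distance at most $2^{-j-1}$, and $t\ge d$ because $n\ge Cd\log d$. The total failure probability is at most
$$Je^{-cn/\log d}\le Cn^{-2m}\le Cd^{1-2m/k}/n .$$
In batch $J$ we have $\delta\asymp d^{-m/k}$. Integrating the tail in Lemma 3 bounds the mean squared distance by $C\delta^2d/n+e^{-cn}$. This proves the first claim.

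Now condition on the final $V$, and let $\Delta=\operatorname{dist}(V,U)$. The matrix $D$ deletes at most $\gamma d$ rows. By (3), $W=0$ therefore implies $\Delta>1/4$, and in that case the error is at most $4\Delta\|\Sigma\|$.

Otherwise $W^TV=I$, $\|W\|\le2$, and every row of $W$ has norm at most $C/\sqrt d$. The matrix $\Pi=VW^T$ fixes $\operatorname{col}V$, so $\|(I-\Pi)\Sigma\|\le3\Delta\|\Sigma\|$. The bias is therefore
$$\|\Pi\Sigma\Pi^T-\Sigma\|\le9\Delta\|\Sigma\|.$$
The matrix $W^T\widehat\Sigma_0W$ averages at least $n/3$ i.i.d. terms, each with Frobenius norm at most
$$Cd\sum_{a\ne b\in S}|x_ax_b|+C\sum_{a\in S}x_a^2 .$$
Since $S$ is uniform, this quantity has second moment at most $C\,\mathbb E\|x\|^4\le C\|\Sigma\|^2$. The conditional mean squared error is thus at most $C\|\Sigma\|^2(\Delta^2+1/n)$, which proves the second claim. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

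For a smooth function on the circle, let $\|u\|_{H^s}^2=\sum_j(1+j^2)^s|\hat u(j)|^2$. We use the following case of the Gagliardo–Nirenberg inequality. For $k\ge4$ and $q=k/(k-2)$,
$$
\|u''\|_{L^q}\le C_k\|u\|_{L^1}^{1-4/k}\|u\|_{H^{k/2}}^{4/k}.\tag{4}
$$
This is trivial for $k=4$. For $k>4$ it is Theorem 1 of Brezis and Mironescu (2018) on $(0,2\pi)$, with $(s_1,p_1)=(0,1)$ and $(s_2,p_2)=(k/2,2)$. All exceptions in that theorem have $p_2=1$.

**Lemma 4.** *Let $k\ge4$ and $g=g_0+g_1\in\mathbb R^r$. Here $g_0$ is fixed with $\|g_0\|=\tau>0$, and $g_1$ is standard Gaussian on a $k$-dimensional subspace orthogonal to $g_0$. Let $F:\mathbb R^p\to(0,1]$ be smooth with bounded derivatives, and put $\Psi(B)=\mathbb E_gF(Bg)$. For standard Gaussian $B\in\mathbb R^{p\times r}$,*
$$
\mathbb E\frac{\|\nabla\Psi(B)\|_F^2}{\Psi(B)}\le C_k\,\psi(\tau)^{2/k}(\mathbb E\Psi)^{1-2/k},\qquad\psi(\tau)=\frac{(1+\tau)^{k+1}}\tau .
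$$

*Proof. Smoothing.* The direction $\bar g=g/\|g\|$ lies on a $k$-dimensional sphere. By central projection, its density there is
$$(2\pi)^{-k/2}e^{-\|g_1\|^2/2}\|g\|^{k+1}/\tau\le C\psi(\tau).$$
Since $\int_{S^k}|\omega_1|^\ell\,d\omega\le C(1+\ell)^{-k/2}$, every unit vector $v$ satisfies
$$\mathbb E|\langle v,\bar g\rangle|^\ell\le C\psi(\tau)(1+\ell)^{-k/2}.$$

Let $F_\rho(z)=F(\rho z)$. A superscript $(\ell)$ denotes the Hermite component of degree $\ell$, and norms of such components are Gaussian $L^2$ norms. Then $\Psi^{(\ell)}(B)=\mathbb E_gF^{(\ell)}_{\|g\|}(B\bar g)$. For an independent copy $g'$, Mehler's formula and $2|\langle a,b\rangle|\le\|a\|^2+\|b\|^2$ give
$$
\|\Psi^{(\ell)}\|^2=\mathbb E\Big[\langle\bar g,\bar g'\rangle^\ell\big\langle F^{(\ell)}_{\|g\|},F^{(\ell)}_{\|g'\|}\big\rangle\Big]\le C\psi(\tau)(1+\ell)^{-k/2}\,\mathbb E\|F^{(\ell)}_{\|g\|}\|^2 .
$$
Summing and using $F^2\le F$, we obtain
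$$
\sum_\ell(1+\ell)^{k/2}\|\Psi^{(\ell)}\|^2\le C\psi(\tau)\,\mathbb E\Psi.\tag{5}
$$

*Restriction to a circle.* Let $B'$ be an independent copy of $B$, and put $u(t)=\Psi(B\cos t+B'\sin t)$. Use normalized measure on the circle. At each $t$, the position and velocity are independent standard Gaussian matrices. Therefore
$$\mathbb E\|u\|_{L^1}=\mathbb E\Psi,\qquad\mathbb E\!\int (u')^2/u=\mathbb E\big[\|\nabla\Psi\|_F^2/\Psi\big].$$
The process $u$ is stationary, with $\mathbb E[u(t)u(0)]=\sum_\ell\|\Psi^{(\ell)}\|^2\cos^\ell t$. Here $\cos^\ell t=\mathbb Ee^{itX_\ell}$, where $X_\ell$ is a sum of $\ell$ independent random signs. Khintchine's inequality and (5) give
$$
\mathbb E\|u\|_{H^{k/2}}^2=\sum_\ell\|\Psi^{(\ell)}\|^2\,\mathbb E(1+X_\ell^2)^{k/2}\le C\psi(\tau)\,\mathbb E\Psi.\tag{6}
$$

*Positivity.* Let $q=k/(k-2)$ and $Q=\int|u'|^{2q}u^{-q}$. Integration by parts and Hölder's inequality give
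$$Q=\frac{2q-1}{q-1}\int|u'|^{2q-2}u^{1-q}u''\le CQ^{1-1/q}\|u''\|_{L^q}.$$
Thus $\int(u')^2/u\le Q^{1/q}\le C\|u''\|_{L^q}$. By (4) and Hölder's inequality,
$$\mathbb E\!\int(u')^2/u\le C(\mathbb E\|u\|_{L^1})^{1-4/k}\big(\mathbb E\|u\|_{H^{k/2}}^2\big)^{2/k}.$$
Substituting (6) proves the lemma. ∎

A *smooth rule* on $\mathbb R^p$ consists of $K$ matrices $\Phi_T\in\mathbb R^{p\times m}$ of rank $m$ and label probabilities $f_T$. We require each $f_T$ to be smooth, bounded away from zero, and to have bounded derivatives.

Suppose $x=Bg$ with $g\sim\mathcal N(0,I_r)$. Let $p_T(s;B)$ be the density of the message $(T,s)=(T,\Phi_T^Tx)$. It is positive and smooth in $B$ wherever $\Phi_T^TB$ has rank $m$. Define
$$\mathcal I(B)=\sum_T\int\frac{\|\nabla_Bp_T(s;B)\|_F^2}{p_T(s;B)}\,ds .$$

**Lemma 5.** *Let $(k,K)$ be as in Theorem 2. For every smooth rule and standard Gaussian $B\in\mathbb R^{p\times r}$,*
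$$\mathbb E\frac{\mathcal I(B)}{1+\|B\|^2}\le CK^{2/k}.$$

*Proof.* Fix $T$ and let $\pi_T=\mathbb Ef_T(Bg)$. The contribution of $T$ is unchanged by rotating $\mathbb R^p$ or by an invertible linear change of $s$. We may therefore assume that $s$ consists of the first $m$ coordinates of $x$.

Split the rows of $B$ into $B_1,B_2$ accordingly. Then $p_T(s;B)$ is the $\mathcal N(0,B_1B_1^T)$ density at $s$, multiplied by
$$\Psi=\mathbb E\big[f_T(s,B_2g)\mid B_1g=s\big].$$
Let $D_a=\nabla_{B_a}\log p_T$, so that $D_2=\nabla_{B_2}\Psi/\Psi$.

We control $D_1$ by an invariance. Replacing $B$ by $B(I+tE)$ has the same effect as replacing $g$ by $(I+tE)g$. The latter family has score $\langle E,gg^T-I\rangle$ at $t=0$. The score of a message is the conditional expectation of the full score, so
$$B_1^TD_1+B_2^TD_2=Y:=\mathbb E[gg^T-I\mid T,s].$$
With $\nu=1+\sigma_m(B_1)^{-2}$, it follows that
$$\frac{\|D_1\|_F^2+\|D_2\|_F^2}{1+\|B\|^2}\le2\nu\big(\|Y\|_F^2+\|D_2\|_F^2\big).$$
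Each diagonal entry of $(B_1B_1^T)^{-1}$ has law $1/\chi^2_{k+1}$. Hence $\mathbb E\nu^{k/2}<\infty$.

If $K=1$ and $k\ge2$, then $D_2=0$, and Jensen's inequality gives the bound $2\,\mathbb E\nu\cdot\mathbb E\|gg^T-I\|_F^2\le C$.

Now let $k\ge4$. By Jensen, Hölder, and $f_T\le1$,
$$\mathbb E\!\int\nu\|Y\|_F^2\,p_T\,ds\le\mathbb E\big[\nu\|gg^T-I\|_F^2f_T(Bg)\big]\le C\pi_T^{1-2/k}.$$
For the $D_2$ term, draw $s\sim\mathcal N(0,B_1B_1^T)$ and condition on $(B_1,s)$. Lemma 4 applies to $B_2$, with $g_0=B_1^+s$ and $g_1\in\ker B_1$. Hölder's inequality over $(B_1,s)$ then gives
$$\mathbb E\!\int\nu\|D_2\|_F^2\,p_T\,ds\le C\big(\mathbb E[\nu^{k/2}\psi(\|g_0\|)]\big)^{2/k}\pi_T^{1-2/k}.$$
The last expectation is finite, because $\|g_0\|\sim\chi_m$ is independent of $B_1$ and $m\ge2$. Finally, $\sum_T\pi_T=1$ implies $\sum_T\pi_T^{1-2/k}\le K^{2/k}$. ∎

In dimension $d$, the factor $1+\|B\|^2$ is of order $d$. We remove it by observing that any line of $d\times r$ matrices has all its columns in a space of dimension $2r$.

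**Lemma 6.** *There is a random symmetric matrix $L$ with $I\preceq L\preceq1.1I$, whose law depends only on $r$, with the following property. For a smooth rule on $\mathbb R^d$, let $\mathcal I^L(A)$ be the trace of the Fisher information about $A$ when $x=ALg$. If $A$ is standard Gaussian and independent of $L$, then $\mathbb E\,\mathcal I^L(A)\le CK^{2/k}$.*

*Proof.* Take independent standard Gaussian $\Gamma\in\mathbb R^{d\times2r}$ and $B\in\mathbb R^{2r\times r}$. Write $B=O_1L$ in polar form, and complete $O_1$ to an orthogonal matrix $[O_1,O_2]$. Given $B$, the matrices $A=\Gamma O_1$ and $Z=\Gamma O_2$ are independent standard Gaussians.

Averaging over $Z$ the Fisher information at $t=0$ of the family $(A+tZ)L$ gives $\mathcal I^L(A)$. On the other hand,
$$(A+tZ)L=\Gamma(B+tO_2L).$$
So this information is at most $\|L\|_F^2\,\mathcal I_\Gamma(B)$, where $\mathcal I_\Gamma$ refers to the rule $(f_T\circ\Gamma,\Gamma^T\Phi_T)$ on $\mathbb R^{2r}$. That rule is smooth almost surely.

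Apply Lemma 5 for each $\Gamma$, and condition on $I\preceq L\preceq1.1I$. This event has positive probability depending only on $r$, and $\|B\|\le1.1$ on it. ∎

*Proof of Theorem 2. The prior.* Let $\mathcal G$ consist of those $A\in\mathbb R^{d\times r}$ whose singular values lie in $[0.9\sqrt d,1.1\sqrt d]$ and whose rows satisfy $\sum_a\|A_a\|^4\le4r^2d$. Its standard Gaussian measure tends to 1 by the law of large numbers. For $A\in\mathcal G$ and $|H|\le\gamma d$, Cauchy–Schwarz gives $\|A_H\|_F^2\le2r\sqrt\gamma\,d\le d/10$.

Let $\chi(A)=(1-\inf_{A'\in\mathcal G}\|A-A'\|_F)_+$. Draw $A$ from the density $\mu\propto\chi^2\varphi$, where $\varphi$ is the standard Gaussian density. Draw $L$ independently as in Lemma 6, and put $\Sigma=AL^2A^T$.

For large $d$, the singular values of $A$ lie in $[0.89\sqrt d,1.11\sqrt d]$, and $\|A_H\|\le0.33\sqrt d$. Since $0.33/0.89<1/2$ and $(1.1\cdot1.11/0.89)^2<2$, we have $\Sigma\in\mathcal C$. Moreover $\mu\le2\varphi$, and because $\chi$ is 1-Lipschitz,
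$$\int\|\nabla\mu\|_F^2/\mu\le2\,\mathbb E_\varphi\|2\nabla\chi-\chi A\|_F^2\le Cd.$$

*Reduction to smooth rules.* It suffices to bound the Bayes risk for each fixed seed. We may enlarge every sketch to rank $m$. Replace each label probability $f_T$ by
$$(1-\epsilon)\,f_T*\mathcal N(0,\epsilon I)+\epsilon/K .$$
These functions converge to $f_T$ almost everywhere, and under the prior each $x_i$ has a density on $\mathbb R^d$. Hence the joint law of parameter and messages converges in total variation as $\epsilon\to0$. The subspace loss is bounded, so it suffices to treat smooth rules.

*The van Trees argument.* Let $\rho$ be the joint density of $A$ and all messages, given $L$. Given $(A,L)$, the scores of the messages are independent and centered. By Lemma 6 and $\mu\le2\varphi$,
$$\mathbb E\|\nabla_A\log\rho\|_F^2\le C(d+nK^{2/k}).$$

As a function of $A$, the density $\rho$ has compact support. It is locally Lipschitz outside the set where some $\Phi_{i,T}^TA$ loses rank. That set has codimension $k+1\ge2$, so almost every coordinate line avoids it. The last display also shows that $\nabla_A\rho$ is integrable. We may therefore integrate by parts in $A$.

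For fixed messages, the vector field $A\mapsto P_{\widehat V}^\perp A$ has divergence $r(d-r)$. Hence
$$
r(d-r)=-\mathbb E\big\langle P_{\widehat V}^\perp A,\nabla_A\log\rho\big\rangle\le\Big(2rd\;\mathbb E\operatorname{dist}(\widehat V,U)^2\Big)^{1/2}\Big(C(d+nK^{2/k})\Big)^{1/2},
$$
where we used $\|A\|_F^2\le2rd$. This proves the subspace bound.

For the covariance bound, symmetrize $\widehat\Sigma$ and let $\widehat V$ hold its $r$ leading eigenvectors. The Weyl and Davis–Kahan inequalities give $\operatorname{dist}(\widehat V,U)\le2\kappa\|\widehat\Sigma-\Sigma\|/\|\Sigma\|$. ∎

*Proof of Corollary 1.* The upper bounds are Theorem 1. The subspace lower bound is Theorem 2 with $K=d^m$.

If $m<r/3$, then $k>2m\ge4$, so Theorem 2 also gives the covariance lower bound.

If $m\ge r/3$, compare $\Sigma$ and $(1+\epsilon)\Sigma$ in $\mathcal C$. The Kullback–Leibler divergence between the complete samples is at most $nr\epsilon^2/4$. Le Cam's two-point bound with $\epsilon=(nr)^{-1/2}$ gives $R_{\rm cov}\ge c/\sqrt n$. ∎
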